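# On the Minimum Number of Updates for Decoding Spatially Coupled LDPC Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A window decoder with window size $W$ and $T$ iterations per window updates each position of a spatially coupled LDPC code $WT$ times. We ask how few updates suffice when they may be distributed freely over the positions. The setting is density evolution on the binary erasure channel, with long chains, variable degrees at least three, and schedules fixed in advance. We give a convex program whose value is achieved by window schedules as the coupling width grows. No schedule beats this value at any coupling width, up to an additive error that vanishes with the target erasure probability $\delta$. Under a nondegeneracy condition met by regular ensembles, for small $\delta$ and a small gap $\Delta$ to the area threshold, the minimum number of updates per position is
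$$\frac{\kappa}{\Delta}+\frac1{\gamma_*}\ln\frac1\Delta+\log^+_{l-1}\frac{\ln\delta}{\ln\Delta}+O(1),$$
where $\kappa,\gamma_*$ are explicit and $l$ is the smallest variable degree. In the same regime, uniform window decoding needs $WT=\Omega(\Delta^{-1}\ln(1/\Delta))$.

## I. Introduction

Spatial coupling raises the belief propagation (BP) threshold of a low-density parity-check (LDPC) ensemble to its area threshold [1], [2]. For regular ensembles on the binary erasure channel (BEC), this is the maximum a posteriori (MAP) threshold. The gain is carried by a decoding wave [3], which slows down near the threshold. Aref, Schmalen and ten Brink bounded its speed by the potential that the wave releases [4].

Window decoding (WD) follows the wave with a window of $W$ positions [5]. Peng, Chang, Wang and Yan [6] adapted the speed bound to WD in order to guide the choice of $T$, the number of iterations per window. Their argument applies Jensen's inequality to the successive decrements of each single position. Those decrements make sense for any order of updates, which suggests a question: *what is the least number of updates per position with which any schedule can decode?*

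Non-uniform window schedules are known to save much work. They have been designed by monitoring error rates [7], by numerical optimization [8], and by learning [9]. For block codes, Chang et al. search over offline schedules and leave the theoretical optimum open [10]. The closest lower bounds concern particular schedules. The bounds of [4], [6] assume parallel updates and a formed wave, and the $\Omega(1/\text{gap})$ iteration bound of Sason and Wiechman [11] assumes flooding. Ram and Cassuto find an optimal schedule for bilayer ensembles, counting only the iterations of one layer [12]. We know of no earlier matching bounds over all schedules of a coupled chain.

This paper gives such bounds under density evolution (DE) on the BEC, for long chains and variable degrees at least three. Theorem 1 reduces the scheduling problem to a convex program for the uncoupled ensemble, up to an error that vanishes with the target erasure probability. Under a nondegeneracy condition, Theorem 2 evaluates the optimum near the threshold to within an additive constant. Under the same condition, Theorem 3 shows that every choice of $(W,T)$ loses a logarithmic factor at a fixed small target. The lower bounds hold for every coupling width and assume no wave. The upper bounds require a large coupling width.

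## II. Preliminaries

### A. LDPC Ensemble

Let the polynomials $L,R$ be node-perspective degree distributions, with $\lambda=L'/L'(1)$ and $\rho=R'/R'(1)$. Throughout, the smallest variable degree is $l\ge3$ and all check degrees are at least 2. For erasure probability $\epsilon$, put
$$f(y)=\epsilon\lambda(y),\qquad g(x)=1-\rho(1-x).$$
Uncoupled DE is $x\mapsto f(g(x))$, and $x_d$ denotes its largest fixed point. Both functions are strictly increasing. The function $f$ is convex with $f(y)\le y^2$, and $g$ is concave with $x\le g(x)\le\rho'(1)x$.

### B. Spatially Coupled Ensemble and Schedules

The ensemble SC-LDPC$(L,R,N,w)$ has variable positions $i\in[N]$ and check positions $z\in[N+w-1]$, where $w$ is the coupling width [1], [6]. Write
$$\bar y_i=\frac1w\sum_{j=0}^{w-1}y_{i+j},\qquad \tilde u_z=\frac1w\sum_{k=0}^{w-1}u_{z-k}.$$
Let $x_z$ be the erasure probability of the messages entering check position $z$. The DE map is
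$$F_z(\boldsymbol x)=\tilde u_z,\qquad u_i=f(\bar y_i)\,\mathbf 1\{i\in[N]\},\qquad y_z=g(x_z).\tag{1}$$

A *schedule* is a finite sequence of sets of check positions. Starting from $\boldsymbol x=\boldsymbol 1$, each step replaces $x_z$ by $F_z(\boldsymbol x)$ simultaneously for all $z$ in the current set. One such replacement is an *update*. It corresponds to processing one layer in layered BP. Since $F$ is monotone, the values never increase.

A schedule *reaches* $\delta$ if it ends with $x_z\le\delta$ for all $z$. Its *cost* is the number of updates divided by $N+w-1$. Let $C_{N,w}(\epsilon,\delta)$ be the least cost of reaching $\delta$, or $\infty$ if this is impossible. Define
$$C^-=\inf_w\liminf_{N\to\infty}C_{N,w},\qquad C^+=\limsup_{w\to\infty}\limsup_{N\to\infty}C_{N,w}.$$
Clearly $C^-\le C^+$. Decoders that choose their operations from the erasure pattern, such as peeling, are outside this model.

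### C. Window Decoding

A *window schedule* makes all its updates inside a window that moves only to the right and whose size does not depend on $N$.

*Uniform WD* performs $T$ parallel iterations on the existing positions of $\{c,\dots,c+W-1\}$, for $c=2-W,\dots,N+w-1$ in turn. Its cost is $WT$. This is the decoder of [6], except that the window enters and leaves the chain gradually, which only adds updates.

### D. Potential Function

Let $\Phi(y)=\int_0^yf$, $\Phi^*(x)=\int_0^xf^{-1}$ and $\Gamma(x)=\int_0^xg$. Young's inequality states that $xy\le\Phi^*(x)+\Phi(y)$, with equality exactly when $x=f(y)$. Define
$$U(x)=xg(x)-\Gamma(x)-\Phi(g(x)),\qquad V(x)=\Phi^*(x)-\Gamma(x).$$
Here $U$ is the potential of [2], [6], and $V$ is the signed area between the two EXIT curves. On $[0,\epsilon]$ we have $U\le V$, with equality exactly at the fixed points.

The area threshold is $\epsilon_*=\sup\{\epsilon\le1:U\ge0\text{ on }[0,1]\}$. For $\epsilon<\epsilon_*$, both $U$ and $V$ are positive on $(0,\epsilon]$. Theorems 2 and 3 use the following condition.

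**(A)** We have $\epsilon_*<1$. At $\epsilon=\epsilon_*$, the potential $U$ has exactly one zero $x_*$ in $(0,1]$. This zero is the largest fixed point, and $\mu_*:=(f\circ g)'(x_*)<1$.

Every $(l,r)$-regular ensemble with $3\le l<r$ satisfies (A). Indeed, $U(1)=1/r-1/l<0$ at $\epsilon=1$. Since $xg'(x)/g(x)$ is strictly decreasing, there are at most two positive fixed points, and if there are two, the slope at the larger is below 1. A positive zero of $U$ at $\epsilon_*$ is a local minimum preceded by a local maximum, so it is the larger one.

## III. Bounds on the Number of Updates

### A. The Area Lost by a Schedule

A *ladder* is a finite nonempty set $A\subset[0,\epsilon]$, whose elements we call *rungs*. The values that a schedule assigns to one position form a ladder. Put
$$Q_A(u)=\min\{v\in A\cup\{1\}:v\ge u\}.$$
With $a=\min A$, define the *loss*
$$\Lambda_A(x)=U(a)+\int_a^x\big[g(Q_A(u))-g(u)\big]du,\qquad a\le x\le\epsilon.\tag{2}$$
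The integral is the area between the curve $g$ and the staircase $g\circ Q_A$.

Appendix A shows that the average loss of a successful schedule cannot exceed $V$, apart from a boundary term. It also shows that ladders with a common lowest rung that obey this bound can be turned into a schedule. If the rungs have mean density $\nu$, the loss is smallest when the ladders of different positions are evenly staggered. This leads to the following program.

Let $J(\epsilon,\delta)$ be the infimum of $1+\nu((\delta,\epsilon])$ over finite measures $\nu$ on $(\delta,\epsilon]$ such that
$$U(\delta)+\int_\delta^x\!\!\int_u^1\big(1-\nu([u,v])\big)^+g'(v)\,dv\,du\le V(x)\quad\text{for all }x\in[\delta,\epsilon].\tag{3}$$
This program is convex, and it involves neither $N$ nor $w$.

### B. Main Results

**Theorem 1.** *Let $0<\epsilon<\epsilon_*$. There is a constant $K=K(L,R,\epsilon)$ such that, for all sufficiently small $\delta>0$,*
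$$J(\epsilon,\delta)-K\sqrt\delta\,\ln\frac1\delta\ \le\ C^-(\epsilon,\delta)\ \le\ C^+(\epsilon,\delta)\ \le\ J(\epsilon,\delta).$$
*The upper bound holds even if only window schedules are allowed.*

The proof is in Appendix A. To evaluate the optimum near the threshold, let
$$S(x)=\int_0^x\sqrt{\rho'(1-u)}\,du,\qquad \kappa=\frac{L'(1)\,S(x_*)^2}{2L(g(x_*))},$$
and let $\gamma_*$ be the positive root of $\mu_*(e^{\gamma}-1)=\gamma$. Write $\log^+=\max(\log,0)$.

**Theorem 2.** *Assume (A). There are $\Delta_0,\delta_0>0$ such that, for $0<\Delta=\epsilon_*-\epsilon\le\Delta_0$ and $0<\delta\le\delta_0$, both $C^-$ and $C^+$ equal*
$$\frac{\kappa}{\Delta}+\frac1{\gamma_*}\ln\frac1\Delta+\log^+_{l-1}\frac{\ln\delta}{\ln\Delta}+O(1).\tag{4}$$
*The $O(1)$ term is bounded by a constant depending only on $(L,R)$. The upper bound holds even if only window schedules are allowed.*

The first term pays for crossing the potential barrier. The second pays for the approach to $x_d$ from above, and the third for the final descent to $\delta$. The proof is in Appendix B.

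**Theorem 3.** *Assume (A). There are $c_0,\Delta_0,\delta_0>0$, depending only on $(L,R)$, with the following property. Let $0<\Delta\le\Delta_0$ and let $w$ be arbitrary. If uniform WD with parameters $(W,T)$ reaches $\delta_0$ for arbitrarily large $N$, then*
$$WT\ge\frac{c_0}{\Delta}\ln\frac1\Delta.$$

The proof is in Appendix C. For fixed small $\delta$, uniform WD therefore exceeds the optimal cost by a factor $\Omega(\ln(1/\Delta))$, even if $w$, $W$ and $T$ are all tuned to the channel.

## IV. Numerical Example

For an $(l,r)$-regular ensemble,
$$\kappa=\frac{2l(r-1)}{r^2}\cdot\frac{\big(1-(1-x_*)^{r/2}\big)^2}{\big(1-(1-x_*)^{r-1}\big)^l}.$$
Rounded values of the constants are as follows.

| $(l,r)$ | $\epsilon_*$ | $x_*$ | $\mu_*$ | $\kappa$ | $1/\gamma_*$ |
|---|---|---|---|---|---|
| $(3,6)$ | 0.48815 | 0.432 | 0.477 | 0.668 | 0.75 |
| $(4,8)$ | 0.49774 | 0.483 | 0.195 | 0.785 | 0.37 |

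For the $(3,6)$ ensemble with $w=4$ and $\epsilon=0.465$, the cheapest entry of [6, Table I] has $W=12$ and $T=9$, or 108 updates per position. The leading term of (4) at this channel is about 29. This comparison only indicates scale, since we have not evaluated the $O(1)$ term and our schedules need large $w$.

## V. Conclusion

Under DE on the BEC, the least number of updates for a long coupled chain is governed by an area condition on the uncoupled ensemble. For nondegenerate ensembles near the threshold, this number is determined up to an additive constant. Window schedules attain it at large coupling width, while uniform WD does not. The optimum at a prescribed small width, and the analogue of (3) for other channels, remain open.

## Appendix A: Proof of Theorem 1

Let $\Gamma_A(x)=\int_0^xg(Q_A(u))\,du$. This function is convex and 1-Lipschitz, and $g(Q_A(x))$ is a subgradient at $x$. With $a=\min A$, we have $\Gamma_A(x)=xg(a)$ for $x\le a$. Hence (2) gives
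$$V(x)-\Lambda_A(x)=\Phi^*(x)-\Gamma_A(x)+\Phi(g(a)),\qquad x\ge a.\tag{5}$$
For ladders $A_z$ we abbreviate to $Q_z,\Gamma_z,\Lambda_z$.

The next two lemmas adapt the minimizer and shift arguments of threshold saturation [2], [3]. We apply them to a system in which each position has its own staircase in place of $g$.

**Lemma 4.** *Suppose a schedule reaches $\delta<\epsilon$. Let $A_z$ be the set of values that its updates assign to position $z$, and let $A=A_z$ for a uniformly random $z$. Then $\min A\le\delta$, the cost is at least $\mathbb E|A|$, and*
$$\mathbb E\Lambda_A(x)\le V(x)+2w/N\qquad\text{for all }x\in[\delta,\epsilon].$$

*Proof.* Only the last claim needs proof. Let $a_z=\min A_z$, and let $\boldsymbol u$ minimize
$$\Psi(\boldsymbol u)=\sum_i\Phi^*(u_i)-\sum_z\Gamma_z(\tilde u_z)$$
over $[0,\epsilon]^N$, with $u_i=0$ outside $[N]$. Put $q_z=Q_z(\tilde u_z)$ and $y_z=g(q_z)$. The subgradient inequality gives
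$$\Psi(\boldsymbol u')\le\sum_i\big[\Phi^*(u_i')-\bar y_iu_i'\big]+\text{const},$$
with equality at $\boldsymbol u'=\boldsymbol u$. So $\boldsymbol u$ also minimizes the right side, which forces $u_i=f(\bar y_i)$. Therefore $q_z=Q_z(F_z(\boldsymbol q))$.

We claim that $\boldsymbol q\le\boldsymbol x$ throughout the schedule. This holds at the start. When $z$ is updated, its new value is a rung of $A_z$ and is at least $F_z(\boldsymbol q)$. It is therefore at least $Q_z(F_z(\boldsymbol q))=q_z$.

It follows that $q_z=a_z$, so $\Gamma_z(\tilde u_z)=y_z\tilde u_z$. Young's equality and Jensen's inequality give
$$\min\Psi=-\sum_i\Phi(\bar y_i)\ge-\sum_z\Phi(g(a_z)).$$
On the other hand, the vector $u_i\equiv x$ has $\tilde u_z=x$ at all but at most $2w$ positions. Thus
$$\min\Psi\le\sum_z\big[\Phi^*(x)-\Gamma_z(x)\big]+2w.$$
Combine the last two bounds with (5). ∎

**Lemma 5.** *Let $\delta\in(0,\epsilon)$ not be a fixed point. Let $A$ be a random ladder with $\min A=\delta$ and $\mathbb E\Lambda_A\le V$ on $[\delta,\epsilon]$. Then $C^+(\epsilon,\delta)\le\mathbb E|A|$, using only window schedules.*

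*Proof.* We may assume $\mathbb E|A|<\infty$.

*(1) Periodic ladders.* We have $U(\delta)<V(\delta)$, and $U(\delta)<\mathbb E\Lambda_A(x)\le V(x)$ for $x>\delta$. So a sufficiently fine grid on $[\delta,\epsilon]$ has loss uniformly below $V$. Replacing $A$ by this grid with small probability makes the constraint uniformly strict, and changes $\mathbb E|A|$ arbitrarily little.

Losses are 1-Lipschitz, so the law of large numbers holds uniformly in $x$. We obtain ladders $A_1,\dots,A_m$ with lowest rung $\delta$ and mean size arbitrarily close to $\mathbb E|A|$, such that for all large $w$,
$$\frac1m\sum_{z=1}^m\Lambda_z(x)<V(x)-\frac{2m}w\qquad\text{on }[\delta,\epsilon].\tag{6}$$
Extend them to $z\in\mathbb Z$ with period $m$.

*(2) Labels.* Let $\hat F$ be the map (1) on $\mathbb Z$ without the indicator. Start with labels $q_z=\delta$ for $z\le0$ and $q_z=1$ for $z\ge1$. In each round, apply at every position
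$$q_z\leftarrow\min\{q_z,\,Q_z(\hat F_z(\boldsymbol q))\}.\tag{7}$$
Each label takes finitely many values, so it stabilizes. Denote the limit again by $\boldsymbol q$. We show that $q_z=\delta$ everywhere.

Put $y_z=g(q_z)$, $u_i=f(\bar y_i)$ and $s_z=\tilde u_z$. For $z\ge1$ the second entry in (7) always attains the minimum, because it is nonincreasing in time. Hence $q_z=Q_z(s_z)$ for $z\ge1$.

Rule (7) is monotone and commutes with the shift by $m$, so $q_{z-m}\le q_z$. Consequently $\boldsymbol q$ is $m$-periodic far to the right. Let $I$ be a period so far to the right that all the sequences above are periodic around it. The following sums have finitely many nonzero terms, and exchanging the order of summation gives
$$\sum_zs_z(y_z-y_{z-m})=\sum_iu_i(\bar y_i-\bar y_{i-m}).\tag{8}$$

Let $\Gamma_z^*(y)=\max_{0\le x\le\epsilon}[xy-\Gamma_z(x)]$. Then $\Gamma_z^*(g(\delta))=0$. For $z\ge1$ and $y=y_z$, the maximum is attained at $s_z$. Therefore
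$$s_z(y_z-y_{z-m})\ge\Gamma_z^*(y_z)-\Gamma_z^*(y_{z-m}).$$
For $z\le0$ both sides vanish. Telescoping in each residue class, the left side of (8) is at least $\sum_I[s_zy_z-\Gamma_z(s_z)]$.

Next, $0\le\bar y_i-\bar y_{i-m}\le m/w$, so
$$u_i(\bar y_i-\bar y_{i-m})\le\Phi(\bar y_i)-\Phi(\bar y_{i-m})+\frac mw(u_i-u_{i-m}).$$
Thus the right side of (8) is at most $\sum_I[\Phi(\bar y_i)-\Phi(g(\delta))+m/w]$.

By periodicity, $\sum_Is_zy_z=\sum_Iu_i\bar y_i=\sum_I[\Phi^*(u_i)+\Phi(\bar y_i)]$. Hence
$$\frac1m\sum_{z\in I}\big[\Phi^*(u_z)-\Gamma_z(s_z)\big]+\Phi(g(\delta))\le\frac mw.$$
Let $x=\max_Is_z$. The mean of $u$ over $I$ equals the mean of $s$, which is at least $x-m/w$. Since $\Phi^*$ is increasing, convex and 1-Lipschitz,
$$\Phi^*(x)-\frac1m\sum_{z\in I}\Gamma_z(x)+\Phi(g(\delta))\le\frac{2m}w.$$
By (5) and (6), this forces $x<\delta$. So $q_z=\delta$ on $I$, and hence everywhere.

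*(3) The schedule.* After some number $t_0$ of rounds, the labels of $1,\dots,m$ equal $\delta$. This depends only on applications of (7) in $[1,W]$, where $W=m+t_0w$.

Restart the labels. For $j=0,1,\dots$, perform $t_0$ rounds in the window $[jm+1,jm+W]$. By monotonicity and periodicity, stage $j$ brings all labels up to position $(j+1)m$ to $\delta$.

On the actual chain, update position $z$ exactly when its label drops. Since $F\le\hat F$, induction gives $x_z\le q_z$ at all times. This window schedule reaches $\delta$ and updates $z$ at most $|A_z|$ times. ∎

**Lemma 6.** *$J(\epsilon,\delta)$ is the infimum of $\mathbb E|A|$ over random ladders with $\min A=\delta$ and $\mathbb E\Lambda_A\le V$ on $[\delta,\epsilon]$.*

*Proof.* For $u>\delta$,
$$\mathbb E\,g(Q_A(u))-g(u)=\int_u^1\Pr\{A\cap[u,v]=\emptyset\}\,g'(v)\,dv.$$
Let $\nu$ be the mean counting measure of $A\setminus\{\delta\}$. The probability is at least $(1-\nu([u,v]))^+$, so a feasible $A$ gives a feasible $\nu$ with the same objective value.

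For the converse we use systematic sampling [13]. Given $\nu$, let $\phi(t)=\inf\{x:\nu((\delta,x])\ge t\}$. With $\theta$ uniform on $[0,1)$, put
$$A=\{\delta\}\cup\{\phi(t):t\in\theta+\mathbb Z,\ 0<t\le\nu((\delta,\epsilon])\}.$$
The set $\phi^{-1}([u,v])$ is an interval of length $\nu([u,v])$. So the probability above equals $(1-\nu([u,v]))^+$, and $\mathbb E|A|\le1+\nu((\delta,\epsilon])$. ∎

We now prove Theorem 1. Small positive $\delta$ are not fixed points, so Lemmas 5 and 6 give the upper bound.

For the lower bound we first build a ladder with slack. Since $\Phi^*(x)\ge\frac23x^{3/2}$, $\Gamma(x)=O(x^2)$ and $V>0$ on $(0,\epsilon]$, there is $\beta>0$ with $V\ge3\beta\Phi^*$. Let $B$ consist of $\epsilon$ and the points $\delta(1+\beta)^k\le\epsilon$, $k\ge0$. Then $|B|=O(\ln(1/\delta))$. By concavity of $g$, for small $\delta$,
$$\Lambda_B\le U(\delta)+\beta\Gamma\le2\beta\Phi^*\le V-\tfrac23\beta\delta^{3/2}\qquad\text{on }[\delta,\epsilon].$$

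Take any $w$, any $N\ge2w/\delta^2$, and any schedule reaching $\delta$. Let $A$ be as in Lemma 4, and put $A'=\{\delta\}\cup(A\cap(\delta,\epsilon])$. Then $|A'|\le|A|$. Since $U\ge0$,
$$\mathbb E\Lambda_{A'}\le\mathbb E\Lambda_A+U(\delta)\le V+O(\delta^2).$$
Replacing $A'$ by $B$ with a suitable probability $O(\sqrt\delta)$ restores feasibility. By Lemma 6, $J\le\mathbb E|A|+O(\sqrt\delta\ln(1/\delta))$. ∎

## Appendix B: Proof of Theorem 2

From now on $\Delta$ is small, and $K$ and $O(\cdot)$ depend only on $(L,R)$. The value of $K$ may change between occurrences. By (A), $x_d$ is a smooth function of $\epsilon$ near $\epsilon_*$. Put
$$G=V(x_d),\quad \sigma=S(x_d),\quad b=g'(x_d),\quad \alpha=\frac1{(f\circ g)'(x_d)}-1,\quad p=l-1,$$
and let $\gamma>0$ solve $(e^\gamma-1)/\gamma=1+\alpha$.

Since $G=U(x_d)$ and $U'(x_d)=0$, we have $G=\Delta L(g(x_*))/L'(1)+O(\Delta^2)$. Also $\sigma=S(x_*)+O(\Delta)$ and $\gamma=\gamma_*+O(\Delta)$. So (4) equals
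$$\frac{\sigma^2}{2G}+\frac1\gamma\ln\frac1G+\log_p^+\frac{\ln\delta}{\ln G}+O(1).\tag{9}$$
The first term parallels a known law of thermodynamics: an $n$-step process along a path of thermodynamic length $\sigma$ dissipates at least about $\sigma^2/(2n)$ [14].

Fix $\eta\in(0,x_*/2)$ so small that
$$f(g(x))\le x/2,\quad U(x)\ge x^2/K,\quad V(x)\ge x^{3/2}/2\qquad\text{for }x\le\eta,\tag{10}$$
and set $\delta_0=\eta/2$. For some constant $K_1$ we also have
$$V\ge G\ \text{ on }[\eta,\epsilon],\qquad V'(x_d+h)\ge\frac{b\alpha h}{1+K_1h}\ \text{ for }0\le h\le\epsilon-x_d.\tag{11}$$
Near $x_*$, both claims follow from $V'(x_d)=0$ and $V''(x_d)=b\alpha>0$. Away from $x_*$, the functions $V$ and $V'$ are at least their values at $\epsilon_*$. By (A), those values are bounded below by positive constants on the ranges in question.

### Upper bound

We construct a random ladder with lowest rung $G$ that satisfies the hypothesis of Lemma 5.

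*(1) Rungs up to $x_d+G$.* Divide $[G,x_d]$ into $n=\lceil\sigma^2/(2G)\rceil+n_0$ intervals with equal increments of $S$. Take their endpoints and $x_d+G$ as rungs. Since $g'$ is nonincreasing, an interval $[u,u']$ between consecutive rungs contributes
$$\int_u^{u'}(v-u)g'(v)\,dv\le\int_u^{u'}\big(S(v)-S(u)\big)S'(v)\,dv=\tfrac12\big(S(u')-S(u)\big)^2$$
to the loss. Hence, for a large enough constant $n_0$,
$$\Lambda_A(x_d+G)\le\frac{\sigma^2}{2n}+KG^2\le G.$$
By (11), the constraint holds on $[\eta,x_d+G]$. The rung spacing is $O(G)$, so on $[G,\eta]$ we have $\Lambda_A(x)\le KGx\le x^{3/2}/2\le V(x)$.

*(2) Rungs above $x_d+G$.* Let $\tau(h)=(\ln h+K_1h)/\gamma$, and let $\theta$ be uniform on $[0,1)$. Add the rung $\epsilon$, and all points $x_d+h\in(x_d+G,\epsilon)$ with $\tau(h)\in\theta+\mathbb Z$. This adds $\gamma^{-1}\ln(1/G)+O(1)$ rungs.

Fix $u=x_d+h$ with $h\ge G$. Let $d\ge0$ be minimal with $\tau(h+d)\in\theta+\mathbb Z$. Then $Q_A(u)-u\le d$, and $t=\tau(h+d)-\tau(h)$ is uniform on $[0,1)$. Moreover,
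$$e^{\gamma t}=(1+d/h)e^{K_1d}\ge1+d(1/h+K_1).$$
Since $\mathbb Ee^{\gamma t}=1+\alpha$, concavity of $g$ and (11) give
$$\mathbb E\,g(Q_A(u))-g(u)\le b\,\mathbb Ed\le\frac{b\alpha h}{1+K_1h}\le V'(u).$$
So the constraint holds up to $\epsilon$. By Lemma 5, $C^+(\epsilon,G)$ is at most the first two terms of (9) plus $O(1)$.

*(3) From $G$ to $\delta$.* Follow the window by $k$ sweeps, each trailing the previous stage by $w$ positions. This adds $k$ to the cost and reaches the $k$th iterate of $f\circ g$ at $G$. Since $f(g(x))\le Kx^p$, that iterate is at most $(KG)^{p^k}\le G^{p^k/2}$. Thus $k=\log_p^+(\ln\delta/\ln G)+O(1)$ suffices.

### Lower bound

Fix $w$, and take $N$ so large that $\zeta=2w/N\le\min(G^2,\delta^2)$. Let $A$ come from Lemma 4. Let $n_1,n_2,n_3$ count its rungs in $[\delta,G)$, $(G,x_d)$ and $(x_d,\epsilon]$ respectively. Define the unused area at $x_d$ by
$$s=G+\zeta-\mathbb E\Lambda_A(x_d)\in[0,2G].$$

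*(1) The lowest range.* Suppose $\delta<G$. For $\delta\le x\le G$, Lemma 4 at $2x$ gives
$$x\,\mathbb E\,g(Q_A(x))\le\mathbb E\Lambda_A(2x)+\Gamma(2x)\le\Phi^*(2x)+\zeta\le Kx^{1+1/p}.$$
Put $t_0=\ln(1/G)$, $t_{k+1}=p(t_k+k)$ and $\xi_k=e^{-t_k}$. Then $t_k\le p^k(t_0+2)$.

If $\xi_{k+1}\ge\delta$, Markov's inequality shows that $[\xi_{k+1},\xi_k)$ contains no rung with probability at most $K\xi_{k+1}^{1/p}/\xi_k=Ke^{-k}$. These probabilities are summable, so
$$\mathbb En_1\ge\log_p^+\frac{\ln\delta}{\ln G}-O(1).\tag{12}$$
For $\delta\ge G$, (12) is trivial.

*(2) The middle range.* Let $a=\min A$ and $\omega=\sigma^2/(2G^2)$. The rungs cut $[\max(a,G),x_d]$ into at most $n_2+1$ intervals. Such an interval $[u,u']$, with $t=S(u')-S(u)$, contributes a loss
$$D\ge\frac{g'(u')(u'-u)^2}2\ge\frac{g'(u')}{g'(u)}\cdot\frac{t^2}2\ge\frac{t^2}{2(1+Kt)}.$$
The arithmetic–geometric mean inequality gives $1+Kt+\omega D\ge\sigma t/G$. Summing over the intervals,
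$$n_2+\omega\big(\Lambda_A(x_d)-U(a)\big)\ge\frac{\sigma^2}G-\frac{Ka}G-O(1).$$
By (10), $\omega U(a)$ is at least a positive constant times $(a/G)^2$. So $\omega U(a)-Ka/G\ge-O(1)$. Taking expectations and using $\omega\zeta=O(1)$,
$$\mathbb En_2\ge\frac{\sigma^2}{2G}+\frac{\sigma^2s}{2G^2}-O(1).\tag{13}$$

*(3) The upper range.* Use the coordinate $v=g(u)-g(x_d)\in[0,v_1]$, where $v_1=g(\epsilon)-g(x_d)\ge1/K$. Put
$$Y(v)=g(Q_A(u))-g(u),\qquad P(v)=\mathbb E\int_0^vY.$$
Since $dv\le b\,du$, Lemma 4 and Taylor's theorem give
$$P(v)\le b\big(s+V(u)-G\big)\le bs+\frac{\alpha v^2}2+Kv^3.$$
Let $v_0=\sqrt{s+G^2}$ and $H=\ln(v_1/v_0)$. Integration by parts yields
$$\mathbb E\int_{v_0}^{v_1}\frac{Y(v)}{v^2}\,dv\le\frac{P(v_1)}{v_1^2}+2\int_{v_0}^{v_1}\frac{P(v)}{v^3}\,dv\le\alpha H+O(1).\tag{14}$$

The rungs cut $[v_0,v_1]$ into at most $n_3+1$ intervals. An interval with endpoint ratio $e^t$ contributes at least $e^t-1-t$ to $\int Y/v^2$. The tangent line at $t=\gamma$ gives
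$$e^t-1-t\ge(e^\gamma-1)t-\chi,\qquad \chi=\gamma e^\gamma-e^\gamma+1>0.$$
Sum over the intervals and compare with (14). Since $e^\gamma-1-\alpha=\chi/\gamma$,
$$\mathbb En_3\ge\frac H\gamma-O(1)=\frac1\gamma\ln\frac1G-\frac1{2\gamma}\ln\Big(1+\frac s{G^2}\Big)-O(1).\tag{15}$$

Add (12), (13) and (15). The two terms containing $s$ have a sum bounded below by a constant. So the cost is at least (9). ∎

## Appendix C: Proof of Theorem 3

Keep $\eta$ and $\delta_0$ from Appendix B. By the Cauchy–Schwarz inequality, a ladder with lowest rung at most $\delta_0$ and $n$ rungs in $(\eta/2,\eta]$ has loss at least $g'(\eta)\eta^2/(8(n+1))$ at $x_d$. Suppose a schedule reaches $\delta_0$ and its positions have on average $\bar n$ such rungs. Jensen's inequality and Lemma 4 give
$$\frac1{\bar n+1}\le K\Big(G+\frac{2w}N\Big).\tag{16}$$
This also holds at $\epsilon_*$, where $G=0$. So, for fixed $w$, no schedules of bounded cost reach $\delta_0$ at $\epsilon_*$ for arbitrarily large $N$.

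Now run the given decoder on the chain with $N=\infty$. The history of position $z$ is the same as on any chain with $N\ge z+W$, so every position reaches $\delta_0$. We have $w\ge2$, since for $w=1$ all values stay at least $x_d$.

Let $x_z^{(c,t)}$ be the value after $t$ iterations in window $c$. Then
$$x_z^{(c,t)}\le x_{z+1}^{(c+1,t)}\le x_{z+1}^{(c,t)}.$$
The first inequality holds because the middle term describes the same decoder on a chain with one extra position on the left. The second holds because values do not increase in time. So the profile is always nondecreasing in $z$.

*(1) $wT\ge1/(K\Delta)$.* This is the order of the speed bound in [4], which we obtain here without assuming a wave. Let $\tau_z\le(z+W)T$ be the first iteration, counted from the start, after which $x_z\le\eta$.

After iteration $\tau_{z+w}$, all positions up to $z+w$ are at most $\eta$. Position $z$ is either updated in the next iteration or has already left the window. In both cases its value is then at most $\eta/2$, by (10) and the choice of $\delta_0$.

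So $z$ has at most $\tau_{z+w}-\tau_z+1$ rungs in $(\eta/2,\eta]$. Telescoping gives $\bar n\le wT+1+o(1)$ as $N\to\infty$. The claim follows from (16).

*(2) $W\ge(w/K)\ln(1/\Delta)$.* Put
$$h_*=1-g(\epsilon_*),\qquad \vartheta=4\Big(\sup_{0<x\le\epsilon_*}\frac{g(x)}{xg'(x)}\Big)^{1/2}.$$
During window $c$, let $h_z=h_*e^{\vartheta(z-c-W-w)/w}$ for $z\le c+W+w$. Suppose, for a contradiction, that
$$\Delta/\epsilon\le h_*e^{-\vartheta(W+w)/w}.\tag{17}$$
Then $\Delta/\epsilon\le h_z$ throughout the window.

Consider a second decoder on the channel $\epsilon_*$, with values $x_z'$. It performs one flooding iteration and then the same WD. We claim that at all times during WD,
$$g(x_z')\le(1-h_z)\,g(x_z)\qquad\text{for }1\le z\le c+W+w.\tag{18}$$
This holds at positions not yet reached by the window, where $x_z=1$ and $x_z'\le\epsilon_*$. It survives a shift of the window, which decreases $h_z$.

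Consider an update at $z$. Both $h$ and the profile $x$ are nondecreasing in position. Apply Chebyshev's sum inequality to each of the two averages in (1), and use $f(ty)\le tf(y)$ for $t\in[0,1]$. The new values satisfy
$$x_z'\le\Big(1+\frac\Delta\epsilon\Big)(1-\hat h_z)\,x_z,$$
where, because $w\ge2$,
$$\hat h_z=\frac{h_z}{w^2}\sum_{j,k=0}^{w-1}\cosh\frac{\vartheta(j-k)}w\ge h_z\Big(1+\frac{\vartheta^2}{16}\Big).$$
Hence $x_z'\le(1-\vartheta^2h_z/16)\,x_z$. Concavity of $g$ and the choice of $\vartheta$ now give (18).

By (18), the second decoder reaches $\delta_0$ on the infinite chain, and by monotonicity on every finite chain. Its cost is $WT+1$, which contradicts (16) at $\epsilon_*$. So (17) fails, and
$$\frac Ww>\frac1\vartheta\ln\frac{\epsilon h_*}\Delta-1.$$
Multiplying the bounds of steps (1) and (2) proves the theorem. ∎

## References

[1] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, 2011.

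[2] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, 2014.

[3] S. Kudekar, T. Richardson, and R. Urbanke, "Wave-like solutions of general one-dimensional spatially coupled systems," *IEEE Trans. Inf. Theory*, 2015.

[4] V. Aref, L. Schmalen, and S. ten Brink, "On the convergence speed of spatially coupled LDPC ensembles," arXiv:1307.3780, 2013.

[5] A. R. Iyengar, P. H. Siegel, R. L. Urbanke, and J. K. Wolf, "Windowed decoding of spatially coupled codes," *IEEE Trans. Inf. Theory*, 2013.

[6] Q. Peng, D. Chang, G. Wang, and G. Yan, "On the convergence speed of spatially coupled LDPC ensembles under window decoding," arXiv:2507.06635, 2025.

[7] N. Ul Hassan, A. E. Pusane, M. Lentmaier, G. P. Fettweis, and D. J. Costello, "Non-uniform window decoding schedules for spatially coupled LDPC codes," *IEEE Trans. Commun.*, 2017.

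[8] T. Koike-Akino et al., "Optimal layered scheduling for hardware-efficient windowed decoding of LDPC convolutional codes," in *Proc. ECOC*, 2016.

[9] D.-Y. Yun, H.-Y. Kwak, S.-H. Kim, Y. Kim, and J.-S. No, "Neural window decoding of spatially coupled LDPC codes: Exploiting window structure for learning and adaptation," arXiv:2411.19092.

[10] D. Chang, Z. Ma, G. Wang, G. Yan, and D. Yin, "An optimization model for offline scheduling policy of low-density parity-check codes," arXiv:2303.13762, 2023.

[11] I. Sason and G. Wiechman, "Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel," arXiv:0711.1056, 2007.

[12] E. Ram and Y. Cassuto, "Design of bilayer and multi-layer LDPC ensembles from individual degree distributions," arXiv:2010.14758, 2020.

[13] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, 1949.

[14] J. Nulton, P. Salamon, B. Andresen, and Q. Anmin, "Quasistatic processes as step equilibrations," *J. Chem. Phys.*, 1985.
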